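# A Simpler Analysis of ODRL Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

ODRL is a language for writing agreements about the use of digital assets. Pucella and Weissman gave a fragment of it a first-order semantics. They showed that deciding whether agreements imply a permission is decidable and NP-hard, and that it takes polynomial time if policy sets are never negated. We give a simpler, self-contained proof of these results, in which both upper bounds come from one procedure that checks a set of permissions against the agreements. The proof also sharpens the results. When the set of subjects is infinite or is listed in the input, the general problem is coNP-complete. Without negated policy sets, a query about agreements $A$ in an environment $E$ takes time $O(|E|\,|A|^5)$ with unit-cost arithmetic, instead of $O(|E|\,|A|^8)$.

## 1 Introduction

The Open Digital Rights Language, ODRL [Iannella 2002], lets the owner of an asset say who may use it and on what terms. A publisher can write "Alice may print the atlas twice, once she has paid ten dollars", or "Nobody but Bob may play this recording". A system that enforces such agreements has to work out whether a requested permission follows from them.

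Pucella and Weissman [2006] made this question precise by translating a fragment of ODRL into first-order logic. Their main result has two parts. In general, the question is decidable and NP-hard (their Theorem 4.1). If no agreement negates a policy set, it can be answered in time $O(|E|\,|A|^8)$, where $A$ is the set of agreements and $E$ records past events (their Theorem 4.6). The two upper bounds have separate proofs. Decidability comes from grounding the translation in three stages. Tractability comes from analyzing single agreements, reducing consistent sets to single agreements, and testing consistency pair by pair.

We prove both parts by looking for a countermodel. Once the environment is fixed, a model is just a set of permissions, and a finite set can be checked against the agreements in polynomial time. In general, merging the subjects that the query does not mention makes any countermodel small. If no policy set is negated, only one candidate needs checking. For hardness, we write an arbitrary Boolean formula as a single prerequisite. This gives coNP-completeness, when the subjects are infinite in number or listed in the input. It also gives time $O(|E|\,|A|^5)$, with unit-cost arithmetic, when no policy set is negated.

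The ingredients have precedents. Encoding a variable by a permission, and negation by xor, is due to Pucella and Weissman. So is the idea of evaluating temporal requirements greedily; we reverse its direction, as in the backward pass of critical-path scheduling [Kelley and Walker 1959]. Tabulating subformulas is the usual way to evaluate formulas with few variables [Vardi 1995], and least models are familiar from Horn logic [van Emden and Kowalski 1976].

We know of no other proof of the two theorems. Sistany [2016] certifies a decision procedure for a smaller core language. Bonatti et al. [2025], Salas et al. [2025], and Mustafa et al. [2026] study compliance, policy comparison, and temporal conflicts for ODRL 2.2, under different semantics.

Sections 2 and 3 recall the syntax and semantics. Section 4 defines queries and establishes their complexity, with three short proofs placed in Appendix A. Section 5 compares the argument with the original, and Section 6 concludes.

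## 2 The ODRL Fragment

We use the whole fragment of Pucella and Weissman [2006]. In the grammar, $s$ is a subject, $a$ an asset, $id$ a policy identifier, $k$ a natural number, and $r$ an amount of money. All lists are nonempty.

$$
\begin{aligned}
agr &::= \textbf{agreement for } prin \textbf{ about } a \textbf{ with } ps\\
prin &::= s \mid \{prin,\ldots,prin\}\\
ps &::= prq \longrightarrow p \mid prq \longmapsto p \mid \mathsf{and}[ps,\ldots,ps]\\
p &::= prq \Longrightarrow_{id} act \mid \mathsf{and}[p,\ldots,p]\\
act &::= \mathsf{play} \mid \mathsf{print} \mid \mathsf{display}\\
prq &::= \mathsf{true} \mid cons \mid req \mid \mathsf{not}[ps] \mid \mathsf{not}[cons]\\
&\qquad \mid \mathsf{and}[prq,\ldots,prq] \mid \mathsf{or}[prq,\ldots,prq] \mid \mathsf{xor}[prq,\ldots,prq]\\
cons &::= prin \mid \mathsf{count}[k] \mid prin\langle\mathsf{count}[k]\rangle \mid \mathsf{forEachMember}[prin; cons,\ldots,cons]\\
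req &::= \mathsf{prePay}[r] \mid \mathsf{attribution}[s] \mid \mathsf{inSeq}[req,\ldots,req] \mid \mathsf{anySeq}[req,\ldots,req]
\end{aligned}
$$

These are, in order, *agreements*, *principals*, *policy sets*, *policies*, *actions*, *prerequisites*, *constraints*, and *requirements*. A policy set written with $\longmapsto$ is *exclusive*: it forbids its actions to everyone outside the agreement's principal. An action $act$ written in place of a policy stands for $\mathsf{true}\Longrightarrow_{id} act$, with a fresh identifier.

For a principal $\pi$, let $subjects(\pi)$ be the set of subjects occurring in $\pi$ at any depth. The *members* of a group $\{\pi_1,\ldots,\pi_m\}$ are $\pi_1,\ldots,\pi_m$. A subject is its own only member.

## 3 The Translation to First-Order Logic

We now recall the semantics [Pucella and Weissman 2006, Figures 3 and 4], writing nested conjunctions flat. The vocabulary has predicates $\mathbf{Permitted}(s,act,a)$, $\mathbf{Paid}(r,I,t)$, and $\mathbf{Attributed}(s,t)$, and a function $count(s,id)$. Here $I$ is a set of policy identifiers and $t$ is a *time*, that is, an element of $[0,\infty]$.

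Throughout, $\pi$ is a principal, $U=subjects(\pi)$, and $x\in U$ abbreviates a disjunction of equalities. The agreement for $\pi$ about $a$ with $ps$ translates to $[\![ps]\!]^{\pi,a}$. A conjunction of policy sets translates to the conjunction of their translations.

Suppose that $p$ is the conjunction of the policies $prq_i\Longrightarrow_{id_i}act_i$, and let $I$ be the set of the $id_i$. Then $[\![prq\longrightarrow p]\!]^{\pi,a}$ is

$$
\forall x\Big(x\in U\wedge[\![prq]\!]_x^{I,\pi,a}\Rightarrow\bigwedge_i\big([\![prq_i]\!]_x^{\{id_i\},\pi,a}\Rightarrow\mathbf{Permitted}(x,act_i,a)\big)\Big), \tag{1}
$$

and $[\![prq\longmapsto p]\!]^{\pi,a}$ is the conjunction of (1) with the *exclusivity clause*

$$
\forall x\Big(x\notin U\Rightarrow\bigwedge_i\neg\mathbf{Permitted}(x,act_i,a)\Big). \tag{2}
$$

Prerequisites translate as follows.

| $prq$ | $[\![prq]\!]_x^{I,\pi,a}$ |
|---|---|
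| $\mathsf{true}$ | $\mathbf{true}$ |
| a principal $\rho$ | $x\in subjects(\rho)$ |
| $\mathsf{count}[k]$ | $\sum_{(s,id)\in U\times I}count(s,id)<k$ |
| $\rho\langle\mathsf{count}[k]\rangle$ | $\sum_{(s,id)\in subjects(\rho)\times I}count(s,id)<k$ |
| $\mathsf{forEachMember}[\rho;cons_1,\ldots,cons_m]$ | the conjunction of $[\![cons_i]\!]_x^{I,\rho',a}$ over all $i$ and all members $\rho'$ of $\rho$ |
| $\mathsf{not}[ps]$ | $\neg[\![ps]\!]^{\pi,a}$ |
| $\mathsf{not}[cons]$ | $\neg[\![cons]\!]_x^{I,\pi,a}$ |
| $\mathsf{and}$, $\mathsf{or}$, $\mathsf{xor}$ of $prq_1,\ldots,prq_m$ | respectively all, at least one, exactly one of the $[\![prq_i]\!]_x^{I,\pi,a}$ hold |
| a requirement $req$ | $[\![req]\!]^I_{0,\infty}$ |

The formula $[\![req]\!]^I_{t,t'}$ says that $req$ is met during the interval $[t,t')$:

$$
\begin{aligned}
[\![\mathsf{prePay}[r]]\!]^I_{t,t'} &= \exists t''\,(t\le t''<t'\wedge\mathbf{Paid}(r,I,t''))\\
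[\![\mathsf{attribution}[s]]\!]^I_{t,t'} &= \exists t''\,(t\le t''<t'\wedge\mathbf{Attributed}(s,t''))\\
[\![\mathsf{anySeq}[req_1,\ldots,req_m]]\!]^I_{t,t'} &= \textstyle\bigwedge_i[\![req_i]\!]^I_{t,t'}\\
[\![\mathsf{inSeq}[req_1,\ldots,req_m]]\!]^I_{t,t'} &= \exists t_2\cdots\exists t_m\,\big(t_1<\cdots<t_{m+1}\wedge\textstyle\bigwedge_i[\![req_i]\!]^I_{t_i,t_{i+1}}\big).
\end{aligned}
$$

In the last line, $t_1=t$, $t_{m+1}=t'$, and $m\ge2$. The requirement $\mathsf{inSeq}[req]$ translates as $req$ does.

## 4 Queries

### 4.1 Formal Definition

An *environment* $E$ is a conjunction of ground facts $\mathbf{Paid}(r,I,t)$, $\mathbf{Attributed}(s,t)$, and $count(s,id)=k$. It is *consistent* if it never gives two values to the same count.

The *$E$-relevant* models read $E$ under the closed-world assumption. Their subjects, actions, assets, and identifiers are the names themselves, and numbers and times have their standard meaning. The predicates $\mathbf{Paid}$ and $\mathbf{Attributed}$ hold exactly where $E$ says they do. Each count has the value given by $E$, or $0$ if none is given. The predicate $\mathbf{Permitted}$ is unrestricted. (Pucella and Weissman phrase this using Herbrand models and a minimality condition.) A formula true in all these models is *$E$-valid*.

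A *query* is a tuple $q=(A,s,act,a,E)$, where $A$ is a finite set of agreements. Let

$$
f_q^+=\bigwedge_{agr\in A}[\![agr]\!]\Rightarrow\mathbf{Permitted}(s,act,a),\qquad
f_q^-=\bigwedge_{agr\in A}[\![agr]\!]\Rightarrow\neg\mathbf{Permitted}(s,act,a).
$$

The answer to $q$ is "granted" if only $f_q^+$ is $E$-valid, "denied" if only $f_q^-$ is, "inconsistent" if both are, and "unregulated" if neither is.

We write $|A|$ and $|E|$ for lengths as strings, taken to be at least $1$. Comparing names, and adding or comparing numbers, costs one step. With numbers written in decimal, all our polynomial bounds remain polynomial in bit operations.

By storing the pairs $(s,id)$ in a trie, we can test $E$ for consistency and delete repeated count facts in time $O(|E|)$. If $E$ is inconsistent, it has no relevant models, so both formulas are $E$-valid. We therefore assume from now on that $E$ is consistent and repeats no count fact.

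An $E$-relevant model is then determined by the set $P$ of triples satisfying $\mathbf{Permitted}$, and every set of triples gives such a model. We call $P$ a *model of $A$*, written $P\models A$, if it satisfies every $[\![agr]\!]$ with $agr\in A$. Let $\tau=(s,act,a)$. Then $f_q^+$ is $E$-valid exactly when no model of $A$ omits $\tau$, and $f_q^-$ is $E$-valid exactly when no model of $A$ contains $\tau$.

### 4.2 Complexity

We begin with the result for unrestricted queries.

**Theorem 4.1.** *Let the set of subjects be an infinite supply of names, or a finite list given with the query. The $E$-validity problems for $f_q^+$ and $f_q^-$ are both in coNP, and hence decidable. The problem for $f_q^+$ is coNP-hard, and hence NP-hard under Turing reductions, even for one agreement and the empty environment.*

*Proof.* See Appendix A. ∎

This is the same sense of NP-hardness as in the original theorem, whose reduction sends satisfiable formulas to queries that are *not* valid. By our upper bound, NP-hardness under many-one reductions would imply $\mathrm{NP}=\mathrm{coNP}$.

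The upper bound depends on checking $P\models A$ quickly, so we need to remove the quantifiers over time. To do so, we compute the latest time at which one can start on a requirement and still finish before a given deadline.

Fix $E$ and $I$. If $req$ is $\mathsf{prePay}[r]$ or $\mathsf{attribution}[s]$, let $T_{req}$ be the set of times $t$ for which $E$ contains $\mathbf{Paid}(r,I,t)$ or $\mathbf{Attributed}(s,t)$, respectively. With $\max\emptyset=-\infty$, define functions on $\{-\infty\}\cup[0,\infty]$ by

$$
\begin{aligned}
g_{req}(t')&=\max\{t\in T_{req}:t<t'\}\quad\text{for a payment or attribution},\\
g_{\mathsf{anySeq}[req_1,\ldots,req_m]}&=\min(g_{req_1},\ldots,g_{req_m}),\\
g_{\mathsf{inSeq}[req_1,\ldots,req_m]}&=g_{req_1}\circ\cdots\circ g_{req_m}.
\end{aligned}
$$

**Lemma 4.2.** *In every $E$-relevant model and for all times $t,t'$, the formula $[\![req]\!]^I_{t,t'}$ holds if and only if $t\le g_{req}(t')$.*

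*Proof.* See Appendix A. ∎

**Example 4.3.** Let $req=\mathsf{inSeq}[\mathsf{prePay}[5],\mathsf{prePay}[5]]$ and $g=g_{\mathsf{prePay}[5]}$. If five dollars were paid towards $I$ at times $1$ and $3$, then $g(g(\infty))=g(3)=1\ge0$, so $req$ is met. If the only payment was at time $3$, then $g(g(\infty))=-\infty$, so it is not. ∎

The remaining constructs can be evaluated straight from the translation.

**Lemma 4.4.** *Let $n=|A|$, and let $P$ be a set of $\ell$ triples. Whether $P\models A$ can be decided in time $O(n^4(n+|E|+\ell))$. The same computation gives the truth value in $P$ of every prerequisite in $A$, at every subject mentioned in $A$.*

*Proof.* See Appendix A. ∎

Let $\mathcal Q_1$ consist of the queries in which $\mathsf{not}[ps]$ does not occur. Three applications of Lemma 4.4 answer such a query.

**Theorem 4.5.** *With unit-cost arithmetic, every query $(A,s,act,a,E)$ in $\mathcal Q_1$ can be answered in time $O(|A|^4(|A|+|E|))$, and so in time $O(|E|\,|A|^5)$.*

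*Proof.* Since $\mathsf{not}[ps]$ is absent, the truth values of prerequisites do not depend on $P$. The translation of $A$ is a conjunction of formulas (1) and (2). Each formula (1) thus says that $P$ contains certain fixed triples; let $L$ be the set of all these triples. Each formula (2) says that $P$ omits certain fixed triples. So every model of $A$ contains $L$, and every set between $L$ and a model of $A$ is itself a model of $A$.

If a model $P$ of $A$ omits $\tau$, then $L=L\setminus\{\tau\}\subseteq P$. If it contains $\tau$, then $L\subseteq L\cup\{\tau\}\subseteq P$. Hence some model omits $\tau$ exactly when $L\setminus\{\tau\}$ is a model, and some model contains $\tau$ exactly when $L\cup\{\tau\}$ is a model. That is,

$$
f_q^+\text{ is }E\text{-valid}\iff L\setminus\{\tau\}\not\models A,\qquad
f_q^-\text{ is }E\text{-valid}\iff L\cup\{\tau\}\not\models A. \tag{3}
$$

Apply Lemma 4.4 with $P=\emptyset$ to evaluate the prerequisites, and read off $L$. An agreement contributes at most three triples for each subject in its principal, so $L$ has at most $3|A|$ elements. Two more applications of the lemma decide (3) within the stated time. ∎

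## 5 Discussion: Comparing the Proofs

The original tractability proof characterizes the permissions and the prohibitions implied by one agreement, passes from one agreement to many, and characterizes consistency [Pucella and Weissman 2006, Lemmas 4.2, 4.4, and 4.5]. Each of these four steps builds its own model. Equivalence (3) replaces all four, and conflicting agreements need no separate treatment.

The original evaluation of prerequisites first rewrites nested $\mathsf{forEachMember}$ constraints to avoid an exponential cost. It then runs two recursive procedures, whose detailed analysis is left to the reader. The table behind Lemma 4.4 needs neither the rewriting nor a recurrence.

The direction of time also helps. Intervals are closed on the left and open on the right, so a requirement that is met has a latest start but no earliest deadline. A forward search must keep track of strict inequalities. As printed, the one in their Figure 6 can use the single payment of Example 4.3 twice. Going backwards, strictness is automatic.

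For decidability, one renaming of subjects replaces the three grounding stages. The renaming keeps one subject that the query does not mention, if there is one. The original grounding keeps none, and the next example shows that one is needed.

**Example 5.1.** Consider the agreement for *Alice* about $a$ with

$$
\mathsf{and}\big[\mathsf{true}\longrightarrow\mathsf{print},\ \ \mathsf{xor}[\mathsf{true},\mathsf{not}[\mathsf{true}\longmapsto\mathsf{print}]]\longrightarrow\mathsf{display}\big].
$$

It says that Alice may print, and that she may display if she alone may print. If quantifiers range only over Alice, her permission to display follows. But if Bob is also a subject, then $\{(Alice,\mathsf{print},a),(Bob,\mathsf{print},a)\}$ is a model in which she may not display. ∎

The lower bound is the part closest to the original. It uses the same encoding of variables, but translates a whole formula into one agreement instead of building an agreement for each clause.

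## 6 Conclusion

For the fragment and semantics of Pucella and Weissman, answering a query comes down to checking candidate sets of permissions. In general a small candidate can be guessed, and without negated policy sets it can be computed. Together with a direct encoding of Boolean formulas, this proves both of their complexity theorems. We have not tried to minimize the exponent in Theorem 4.5.

## A Proofs

The only outside result we use is that recognizing tautologies built from $\wedge$ and $\neg$ is coNP-complete [Cook 1971]. The proofs of the two lemmas do not use Theorem 4.1.

**Proof of Theorem 4.1.** For the upper bound, let $S$ be the set of subjects mentioned in $(A,s,act,a,E)$. If there are other subjects, let $*$ stand for one of them; the hypothesis lets us tell whether there are. Given a set $P$ of triples, form $P'$ by discarding the triples whose asset is not mentioned in $q$, and renaming every subject outside $S$ to $*$.

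The quantifier in (1) amounts to a conjunction over $U\subseteq S$. So $f_q^+$ and $f_q^-$ depend on $P$ only through atoms $\mathbf{Permitted}(u,act',a')$ with $u\in S$ and through exclusivity clauses, all concerning assets in $q$. The atoms have the same values in $P$ and $P'$. So do the clauses, because a renamed subject lies outside $U$ both before and after the renaming.

Hence, if $P$ falsifies $f_q^+$ or $f_q^-$, so does $P'$. The set $P'$ has polynomially many triples, all built from the three actions, the names in $q$, and $*$. We can guess it and check it by Lemma 4.4. Both problems are therefore in coNP.

For the lower bound, let $\varphi$ be built from variables $X_1,\ldots,X_m$ using $\wedge$ and $\neg$. Take an asset $a$ and a principal $\pi=\{s_1,\ldots,s_m\}$ of distinct subjects. Define a prerequisite $\varphi^\circ$ by

$$
X_i^\circ=\mathsf{xor}[\mathsf{true},\mathsf{not}[s_i\longrightarrow\mathsf{print}]],\qquad
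(\neg\psi)^\circ=\mathsf{xor}[\mathsf{true},\psi^\circ],\qquad
(\psi\wedge\chi)^\circ=\mathsf{and}[\psi^\circ,\chi^\circ].
$$

By (1), $[\![s_i\longrightarrow\mathsf{print}]\!]^{\pi,a}$ is equivalent to $\mathbf{Permitted}(s_i,\mathsf{print},a)$. Since $\mathsf{xor}[\mathsf{true},\cdot]$ is negation, the translation of $\varphi^\circ$ is equivalent to $\varphi$ with these atoms in place of the $X_i$. Let $A$ consist of

$$
\textbf{agreement for }\pi\textbf{ about }a\textbf{ with }\varphi^\circ\longrightarrow\mathsf{display},
$$

and let $q=(A,s_1,\mathsf{display},a,E)$ with $E$ empty. This query can be built in polynomial time.

If $\varphi$ is a tautology, every model of $A$ contains $(s_1,\mathsf{display},a)$. If an assignment $v$ falsifies $\varphi$, then $\{(s_i,\mathsf{print},a):v(X_i)\text{ is true}\}$ is a model of $A$ that omits this triple. So $f_q^+$ is $E$-valid if and only if $\varphi$ is a tautology. ∎

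**Proof of Lemma 4.2.** Every $g_{req}$ is nondecreasing, fixes $-\infty$, and satisfies $g_{req}(t')<t'$ for every time $t'$. These properties hold for payments and attributions, and are preserved by minimum and composition.

We now use induction on $req$. For a payment or attribution, $T_{req}$ meets $[t,t')$ exactly when its last element below $t'$ exists and is at least $t$. For $\mathsf{anySeq}$, the time $t$ is at most every $g_{req_i}(t')$ exactly when it is at most their minimum. An $\mathsf{inSeq}$ with one argument is covered by the induction hypothesis.

Consider $\mathsf{inSeq}[req_1,\ldots,req_m]$ with $m\ge2$, and write $g_i=g_{req_i}$. By induction, its translation holds exactly when there are times

$$
t=t_1<\cdots<t_{m+1}=t'\quad\text{with}\quad t_i\le g_i(t_{i+1})\text{ for }1\le i\le m. \tag{4}
$$

Given such times, monotonicity yields $t\le g_1(\cdots g_m(t')\cdots)$.

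Conversely, assume this inequality. Put $t_1=t$, $t_{m+1}=t'$, and $t_i=g_i(t_{i+1})$ for $i=m,\ldots,2$. No $t_i$ is $-\infty$, since otherwise $t\le g_1(t_2)=-\infty$. So all the $t_i$ are times, and $t_i\le g_i(t_{i+1})<t_{i+1}$ for $1\le i\le m$. This gives (4). ∎

**Proof of Lemma 4.4.** We fill a table with an entry for each $(e,u,\pi)$. Here $e$ is an occurrence in $A$ of a prerequisite or policy set, $u$ is a subject mentioned in $A$, and $\pi$ is a principal occurring in $A$, possibly inside another. There are at most $n^3$ entries.

The position of $e$ determines the asset $a$ and, for a prerequisite, the set $I$ used in its translation. The entry is the truth value in $P$ of $[\![e]\!]_u^{I,\pi,a}$, or of $[\![e]\!]^{\pi,a}$ if $e$ is a policy set. We treat inner occurrences first. Each entry takes time $O(n(n+|E|+\ell))$:

- The prerequisite $\mathsf{true}$, or a principal, takes time $O(n)$.
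- A count constraint of either form takes one pass through $E$. We spend $O(n)$ on each fact to see whether it belongs to the sum.
- A requirement holds exactly when $g_{req}(\infty)\ge0$, by Lemma 4.2. We select the payments whose set of identifiers equals $I$, in time $O(n|E|)$. Evaluating $g_{req}(\infty)$ by its definition then calls each subrequirement once, with one pass through $E$ for each payment or attribution in $req$. This also takes time $O(n|E|)$.
- In every other case, apart from an exclusivity clause, the translation is a Boolean combination of $O(n^2)$ earlier entries, which we evaluate in time $O(n^2)$. The quantifier in (1) is read as a conjunction over $U$, and $\mathsf{xor}$ is evaluated by counting its true arguments.
- An exclusivity clause takes one pass through $P$. We spend $O(n)$ on each triple to see whether the clause forbids it.

Finally, $P\models A$ exactly when, for each agreement, the entry for its policy set and its principal is true. ∎

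## References

Bonatti, P. A., N. Fornara, and A. Harth (2025). Towards a formal semantics of the Open Digital Rights Language (ODRL 2.2). In *OPAL 2025*, CEUR Workshop Proceedings 3977.

Cook, S. A. (1971). The complexity of theorem-proving procedures. In *Proc. 3rd ACM Symposium on Theory of Computing*, 151–158.

Iannella, R. (2002). *Open Digital Rights Language (ODRL) Version 1.1*. W3C Note.

Kelley, J. E. and M. R. Walker (1959). Critical-path planning and scheduling. In *Proc. Eastern Joint Computer Conference*, 160–173.

Mustafa, D. M., D. Collarana, S. Kirrane, C. Lange, C. Quix, S. Geisler, S. Decker, and R. Haque (2026). Sort-stratified semantics for temporal conflict detection in ODRL policies. arXiv:2606.23442.

Pucella, R. and V. Weissman (2006). A formal foundation for ODRL. arXiv:cs/0601085.

Salas, J. O., P. Pareti, S. Yumuşak, S. Gheisari, L.-D. Ibáñez, and G. Konstantinidis (2025). Evaluation and comparison semantics for ODRL. arXiv:2509.05139.

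Sistany, B. (2016). *A Certified Core Policy Language*. Ph.D. thesis, University of Ottawa.

van Emden, M. H. and R. A. Kowalski (1976). The semantics of predicate logic as a programming language. *Journal of the ACM* 23(4), 733–742.

Vardi, M. Y. (1995). On the complexity of bounded-variable queries. In *Proc. 14th ACM Symposium on Principles of Database Systems*, 266–276.
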